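# Proxy-Free Difference-in-Differences under Nonlinear Confounding, Outcome Drift and Stationary Exogenous Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the control arm of a trial crosses over to treatment, its long-term untreated mean is often learned from external controls. Proximal difference-in-differences does this under latent confounding and outcome drift, but it needs two valid proxies, completeness and bridge functions. We show that a fixed number of repeated outcomes can replace all three.

In our model, outcome increments are an unknown smooth function of a bounded, continuously distributed $k$-dimensional confounder, plus stationary errors independent of it. The error law is unknown, may have any serial dependence, and may differ between the studies. Under overlap and embedding conditions on time shifts of the latent trajectory, the long-term control mean is identified for every such error law. The conditions can hold with $3k+3$ external and $2k+2$ trial visits, and they are generic with $6k+4$ and $4k+3$.

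If the external condition holds and the trajectory is nondegenerate and parametrized by its first $k$ increments, then $k+2$ trial visits suffice for generic selection into the trial, while $k+1$ can fail. For known $k$, a regular and sufficiently smooth latent model, and errors whose characteristic functions decay at most polynomially, we estimate the mean at the root-$n$ rate.

## 1 Introduction

### 1.1 Background

An open-label extension lengthens a randomized controlled trial (RCT) but removes its control arm. An external control (EC) cohort can supply the missing follow-up. Its patients, however, may differ in unmeasured prognosis, and their outcomes may be recorded differently.

Park et al. [17] address both problems by assuming that untreated trends are parallel given a latent factor $U$. Their leading example, with covariates suppressed, is
$$Y_t=\mu_t(U)+S\,b(U)+\varepsilon_{t,S}.\tag{1}$$
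Here $S$ is the study indicator, $\mu_t$ is nonlinear, $b$ is the outcome drift, and the errors are exogenous. They identify the long-term control mean using two proxies of $U$. One must have the same conditional law in both studies, and the other must be unrelated to the trend given $U$.

Such proxies are hard to justify when the studies measure outcomes differently. An earlier outcome is a natural candidate, but it may itself drift and its error may be serially correlated. Repeated outcomes are nevertheless what trials and registries most reliably collect. We ask whether they suffice.

### 1.2 Related Work and Limitations

Table 1 compares the closest approaches.

**Proximal causal inference.** Bridge function methods [16, 17] permit nonseparable outcomes. They rely on exclusion restrictions for the proxies and on solutions to integral equations.

**Short panels.** Imbens, Kallus and Mao [14] use outcomes as proxies in a linear factor model, with later errors independent of earlier ones. Callaway and Karami [5] allow serial dependence, but keep linearity and use covariates with time-invariant effects. Freyberger [10] and Ishimaru [15] allow nonlinearity under independence restrictions over time, and the latter points out this trade-off. Feng [9] needs a growing number of measurements. Time homogeneity of errors is an established identifying restriction [8], and Bonhomme and Sauder [3] use ratios of characteristic functions in difference-in-differences.

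**Deconvolution with unknown noise.** Our starting identity is the cross relation of multichannel blind deconvolution [20]. Related identities identify finite location mixtures with symmetric noise [13]. Gassiat et al. [11] and Capitao-Miniconi et al. [7] recover nonparametric signals when the noise has independent blocks, with logarithmic rates. Our estimation criterion follows the Fourier contrasts of [4, 7, 11]. For known noise, root-$n$ estimation of sufficiently smooth linear functionals is well understood [6]. Here the noise, the latent manifold and the integrand are all unknown.

**Table 1.** Requirements of selected methods.

| Method | Fixed visits | Nonlinear | Auxiliary variables | Main restriction |
|---|---|---|---|---|
| Park et al. [17] | yes | yes | two proxies | exclusion, completeness, bridges |
| Imbens et al. [14] | yes | no | none | independent error blocks |
| Callaway and Karami [5] | yes | no | covariates | time-invariant covariate effects |
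| Ishimaru [15] | yes | yes | none | conditional independence over time |
| This paper | yes | yes | none | additive stationary errors independent of $U$ |

### 1.3 Contributions

All results assume the additive model with stationary errors and the overlap condition of Section 2.

- First, under an embedding condition, the EC alone determines the dimension of the confounder and the law of the noise-free trajectory. A second embedding condition identifies the long-term control mean (Theorem 3.4). No further condition on the error law is needed.
- Second, for nondegenerate trajectories parametrized by their first $k$ increments, $k+2$ is the exact number of trial visits needed for identification under generic selection and all stationary error laws (Theorem 3.5). For a scalar confounder this is three visits.
- Finally, over a known smoothness class we give an estimator and a finite-sample confidence set. Under both embedding conditions, with ordinary smooth errors and enough latent smoothness, both converge at the root-$n$ rate (Theorem 4.2).

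To our knowledge, earlier fixed-length results do not combine an unknown nonlinear factor structure with arbitrary serial dependence in the absence of proxies or instruments.

## 2 Statistical Framework

### 2.1 Problem Statement

Visits $t=1,\dots,L$ are equally spaced. Let $Y_t$ be a patient's untreated outcome in the patient's own study. In the EC ($S=0$) we observe $Y_1,\dots,Y_L$. In the RCT control arm ($S=1$) we observe only $Y_1,\dots,Y_T$, where $T<L$ is the last visit before crossover. The target is
$$\tau=\mathbb E[Y_L\mid S=1].$$
By randomization, subtracting $\tau$ from the treated arm's mean at visit $L$ gives the long-term treatment effect. We omit baseline covariates. The identification results apply within covariate strata.

### 2.2 Latent Trajectories with Stationary Errors

Write $D_t=Y_{t+1}-Y_t$ and $D=(D_1,\dots,D_{L-1})$.

**Assumption 2.1 (Stationary errors).** $Y_1$ is integrable and $D=\delta(U)+\eta$, where $U\in\mathbb R^k$, $k\ge1$, and $\delta:\mathbb R^k\to\mathbb R^{L-1}$ is of class $C^L$. Given $S$, the vector $\eta$ is independent of $U$, has mean zero, and satisfies
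$$(\eta_1,\dots,\eta_{L-2})\overset d=(\eta_2,\dots,\eta_{L-1}).$$

Model (1) satisfies this with $\delta_t=\mu_{t+1}-\mu_t$ when $\mu_t$ is smooth, the outcomes are integrable, and each study's errors are stationary and independent of $U$. Random-walk errors are also covered. The level $Y_1$ is unrestricted, so the drift may be any integrable patient-specific shift. The two error laws need not be related.

**Assumption 2.2 (Positivity).** The law $\rho$ of $U$ in the EC has a Lebesgue density and compact support $\mathcal U$. The law of $U$ in the RCT is $r\rho$ for a bounded function $r$.

With $m=\delta_1+\dots+\delta_{L-1}$, these assumptions give
$$\tau=\mathbb E[Y_1\mid S=1]+\int m\,r\,d\rho.\tag{2}$$

## 3 Nonparametric Identification without Proxies

Call a smooth map an *embedding of a set* if it is one-to-one on that set and its Jacobian has full column rank there. Let $p=L-3$ and define the windows
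$$A_j=(\delta_j,\dots,\delta_{j+p-1}),\ j=1,2,3,\qquad B_j=(\delta_j,\dots,\delta_{j+T-3}),\ j=1,2.$$

**Assumption 3.1 (EC relevance).** The map $F(u_1,u_2,u_3)=A_1(u_1)+A_2(u_2)+A_3(u_3)$ is an embedding of $\mathcal U^3$. The shared block $(\delta_3,\dots,\delta_p)$ is one-to-one on $\mathcal U$.

**Assumption 3.2 (RCT relevance).** The map $G(u_1,u_2)=B_1(u_1)+B_2(u_2)$ is an embedding of $\mathcal U^2$.

These conditions say that a time shift changes the directions in which patients' trajectories differ. They require $L\ge3k+3$ and $T\ge2k+2$. They exclude trajectories whose shifts are too alike, such as $\delta_t(u)=c^tu$. Patient-specific linear slopes are of this kind, but can be removed by differencing twice, at the cost of one visit. The next result shows that the conditions are typical.

**Proposition 3.3.** Fix a compact set $\mathcal U$.

(i) Let $L=3k+3$ and $T=2k+2$. For Lebesgue-almost every matrix $\Lambda$, Assumptions 3.1 and 3.2 hold for $\delta(u)=\Lambda u$ and for all sufficiently $C^1$-small perturbations of it.

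(ii) Let $L\ge6k+4$ and $T\ge4k+3$. For every $C^L$ map $\delta$ and almost every $\Lambda$, both assumptions hold for $\delta(u)+\Lambda u$.

Let $\mathcal M$ consist of all structures, of any latent dimension, that satisfy Assumptions 2.1, 2.2 and 3.1. A quantity is *identified* at a structure if it takes the same value at every member of $\mathcal M$ with the same observed law.

**Theorem 3.4.** At every structure in $\mathcal M$:

(i) The EC data identify $k$ and the EC law of $\delta(U)$.

(ii) If Assumption 3.2 holds, the RCT law of $\delta(U)$ is identified. Hence so is $\mathbb E[Y_t\mid S=1]$ for every $t\le L$, including $\tau$.

The proof starts from the fact that the three windows of $D$ are blurred by the same noise law. Let $\nu_j$ be the EC law of $A_j(U)$, and let $\nu_j'$ be its counterpart in a competing structure. Then
$$\nu_i*\nu_j'=\nu_j*\nu_i'\qquad(i,j=1,2,3).\tag{3}$$
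Uniqueness in such relations is usually obtained by assuming that certain transforms have no common zeros [20]. We derive it from the geometry of the supports, so it holds for every latent density.

Trials have few blinded visits, so it matters how small $T$ can be. Let $\mathcal R$ be the set of positive continuous functions on $\mathcal U$, with the supremum norm. Each $r\in\mathcal R$, once normalized, defines an RCT population.

**Theorem 3.5 (Number of trial visits).** Let $(\delta,\rho)$ be as in Assumptions 2.1, 2.2 and 3.1, with $(\delta_1,\dots,\delta_k)(u)=u$. Suppose that on some open ball $O$ the density of $\rho$ is bounded away from zero and $\partial_1\partial_km$ does not vanish. If $k=1$, suppose also that $|\partial_1\delta_2|\ne1$ on $O$.

(i) If $T\le k+1$, then for every $r\in\mathcal R$ there is a stationary RCT error law at which $\tau$ is not identified.

(ii) If $T\ge k+2$, then for all $r$ in a dense $G_\delta$ subset of $\mathcal R$, $\tau$ is identified whatever the stationary error laws.

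The derivative condition on $m$ expresses nonlinearity. If $m$ were affine in $u$, the mean increments over $k+1$ visits would suffice. Thus nonlinearity and unknown noise together cost exactly one trial visit. Part (i) holds however long the EC is followed.

## 4 Minimum Distance Estimation

We observe independent i.i.d. samples from the two studies, the smaller of size $n$, and take $T\ge3$. Fix $k$, an integer $s\ge L$ and a constant $M>1$. Let $\Theta$ be the set of triples $\vartheta=(\delta,\rho,r)$ with the following properties.

- **(a)** On $[-M,M]^k$, the functions $\delta$ and $r\ge0$ and their derivatives up to order $s$ are bounded by $M$ and $M$-Lipschitz. Also $\int r\,d\rho=1$.
- **(b)** A prespecified list of $k$ coordinates among $\delta_3,\dots,\delta_p$ equals $u$.
- **(c)** The probability $\rho$ is supported in $[1-M,M-1]^k$. Each open ball of radius $\epsilon\le1$ centered in its support has mass between $\epsilon^k/M$ and $M\epsilon^k$.
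- **(d)** $|F(\mathbf u)-F(\mathbf v)|\ge|\mathbf u-\mathbf v|/M$ for $\mathbf u,\mathbf v\in(\operatorname{supp}\rho)^3$.

Condition (b) uses $k$ latent increments as coordinates for $U$. The support of $\rho$ remains unknown.

**Assumption 4.1.** The true triple lies in $\Theta$. Both $\operatorname{Var}(Y_1\mid S=1)$ and $\operatorname{tr}\operatorname{Var}(D\mid S=0)$ are at most $\sigma^2$.

Let $\phi_1,\phi_2,\phi_3$ be the characteristic functions of the three windows of $D$ in the EC. Let $\psi_1,\psi_2$ be those of the two windows in the RCT. For $\vartheta'\in\Theta$, let $\nu_j'$ be the law of $A_j'$ under $\rho'$, and let $\lambda_j'$ be the law of $B_j'$ under $r'\rho'$. Define
$$Q(\vartheta')=\Big|\mathbb E[D\mid S=0]-\int\delta'd\rho'\Big|+\sum_{i<j}\|\phi_i\mathcal F\nu_j'-\phi_j\mathcal F\nu_i'\|+\|\psi_1\mathcal F\lambda_2'-\psi_2\mathcal F\lambda_1'\|.$$
Here $\mathcal F$ is the Fourier transform. On $\mathbb R^\ell$, $\|\cdot\|$ is the $L_2$ norm for the probability density proportional to $(1+|\omega|)^{-\ell-1}$.

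Let $Q_n$ be the same criterion with the sample mean and empirical characteristic functions. Let $\hat\vartheta$ minimize $Q_n$ over $\Theta$, and let $\bar Y_1$ be the RCT baseline sample mean. With $\Delta(\vartheta)=\int m\,r\,d\rho$, set
$$\hat\tau=\bar Y_1+\Delta(\hat\vartheta),$$
$$\mathcal C_n=\Big\{\bar Y_1+\Delta(\vartheta')+x:\ \vartheta'\in\Theta,\ |x|+Q_n(\vartheta')\le\frac{8+2\sigma}{\alpha\sqrt n}\Big\}.$$
Neither construction uses a bandwidth or a model for the errors. Let $H_n=\sup\{|t-\tau|:t\in\mathcal C_n\cup\{\hat\tau\}\}$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 4.1 hold.

(i) $\mathbb P(\tau\in\mathcal C_n)\ge1-\alpha$ for every $n$.

(ii) If Assumption 3.2 holds, then $H_n\to0$ in probability.

(iii) Suppose further that, for some $c>0$ and $\beta\ge0$,
$$\big|\mathbb E[e^{i\omega^\top\eta}\mid S]\big|\ge c(1+|\omega|)^{-\beta}\quad\text{for all }\omega,$$
and that $s\ge\beta+L$. Then $\mathbb EH_n\le Cn^{-1/2}$, where $C$ depends on the data-generating law, $\Theta$, $\sigma$ and $\alpha$.

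Part (iii) covers finite moving averages of Laplace variables. It also covers $\eta_t=\sqrt E\,g_t$, where $g$ is any centered stationary Gaussian sequence and $E$ is an independent exponential variable; then $\beta=2$. Every stationary autocorrelation function is therefore allowed. Gaussian errors are covered by (i) and (ii) only.

**Falsification test.** By (i), rejecting when $\mathcal C_n$ is empty gives a level-$\alpha$ test of Assumptions 2.1 and 4.1 that uses no proxy.

## 5 Discussions

In model (1) with stationary exogenous errors, and under the relevance conditions above, follow-up does the work of both proxies. The EC reveals the set of latent trajectories, and a few blinded visits reveal how the trial population is distributed over that set.

Our assumptions and those of [17] are not nested. We exclude error variances that depend on $U$ or on the visit, and we retain parallel trends given $U$. The estimator solves a nonconvex infinite-dimensional problem, and the confidence set is conservative. We do not address computation, limiting distributions, efficiency, or rates when Assumption 3.2 fails.

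## References

1. G. Alberti and A. Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.*, 2016.
2. R. P. Boas. *Entire Functions*. Academic Press, 1954.
3. S. Bonhomme and U. Sauder. Recovering distributions in difference-in-differences models. *Rev. Econ. Stat.*, 2011.
4. C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. *Scand. J. Stat.*, 2014.
5. B. Callaway and S. Karami. Treatment effects in interactive fixed effects models with a small number of time periods. *J. Econometrics*, 2023.
6. C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 2009.
7. J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.
8. V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.
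9. Y. Feng. Causal inference in possibly nonlinear factor models. arXiv:2008.13651, 2020.
10. J. Freyberger. Non-parametric panel data models with interactive fixed effects. *Rev. Econ. Stud.*, 2018.
11. É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.
12. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.
13. D. Hunter, S. Wang and T. Hettmansperger. Inference for mixtures of symmetric distributions. *Ann. Statist.*, 2007.
14. G. Imbens, N. Kallus and X. Mao. Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849, 2021.
15. S. Ishimaru. Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281, 2026.
16. W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
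17. S. Park, S. Yang, I. Lipkovich, W. Ye and M. Shan. Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310, 2026.
18. A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 1942.
19. E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 1926.
20. G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 1995.

## Appendix A. Notation and Cited Results

Primes mark a competing structure. We write $J\Phi$ for a Jacobian and $\|\cdot\|_l$ for a $C^l$ norm. We use four classical results.

- **(R1)** The critical values of a $C^q$ map from an $\ell$-manifold to $\mathbb R^d$ are Lebesgue null if $q\ge\max(1,\ell-d+1)$ [18].
- **(R2)** For nonzero compactly supported signed measures, $\operatorname{conv}\operatorname{supp}(\sigma_1*\sigma_2)=\operatorname{conv}\operatorname{supp}\sigma_1+\operatorname{conv}\operatorname{supp}\sigma_2$ [12, Theorem 4.3.3].
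- **(R3)** If $f$ is integrable and the convex hull of its support has length $w\in(0,\infty)$, then $\int f(x)e^{zx}dx$ has $wR/\pi+o(R)$ zeros in $|z|\le R$, counted with multiplicity [19].
- **(R4)** An entire function of exponential type zero that is bounded on the real line is constant [2, Chapter 6].

## Appendix B. Proof of Proposition 3.3

(i) For linear $\delta$, each condition says that a matrix depending linearly on $\Lambda$ has full column rank. It holds almost everywhere once it holds for one $\Lambda$. For Assumption 3.1, take $\delta_{3i}(u)=u_i$ for $i\le k$, with the other coordinates zero. For Assumption 3.2, take $\delta_{2i}(u)=u_i$ in the same way. An injective linear map remains an embedding after adding a map with sufficiently small derivative.

(ii) Let $\Lambda_t$ be the rows of $\Lambda$. For nonzero $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R^{3k}$, the map
$$\Lambda\mapsto\Big(\sum_j\Lambda_{t+j-1}\xi_j\Big)_{t\le p}$$
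is onto $\mathbb R^p$. Indeed, take the largest $j$ with $\xi_j\neq0$ and solve successively for the rows $\Lambda_{t+j-1}$.

Hence the triples $(\Lambda,\mathbf u,\mathbf v)$ with $\mathbf u\ne\mathbf v$ and $F(\mathbf u)=F(\mathbf v)$ form a manifold of dimension $\dim\Lambda+6k-p<\dim\Lambda$. The same holds for the triples $(\Lambda,\mathbf u,\xi)$ with $\xi\ne0$ and $JF(\mathbf u)\xi=0$. Both project to null sets of $\Lambda$. The argument applies to $G$ because $T-2>4k$, and to the shared block because $p-2>2k$. ∎

## Appendix C. Proof of Theorem 3.4

We first show that a law determines its tangent spaces. The lemma is a smooth counterpart of the decomposability bundle of [1].

**Lemma C.1.** Let $\Phi,\Phi':\mathbb R^q\to\mathbb R^p$ be $C^q$. Let $X$ and $X'$ each have a Lebesgue density, with $\Phi(X)=\Phi'(X')$ almost surely. If $J\Phi(X)$ and $J\Phi'(X')$ have rank at least $q/2$ almost surely, then they have the same column space almost surely.

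*Proof.* By symmetry and countable additivity, it suffices to work on an event where
$$d=\operatorname{rank}J\Phi(X)=\operatorname{rank}PJ\Phi(X)\ge\operatorname{rank}J\Phi'(X'),$$
for a fixed $d\ge q/2$ and a fixed coordinate projection $P$ onto $\mathbb R^d$. Submersions pull null sets back to null sets. So on this event, $y=P\Phi(X)$ almost surely avoids any given null set. By (R1) applied to $P\Phi'$, the matrix $PJ\Phi'(X')$ also has rank $d$ almost surely there.

Split the event further, so that $X$ and $X'$ lie in charts in which
$$\Phi=(y,g(y,t)),\qquad\Phi'=(y,g'(y,t')),\qquad t,t'\in\mathbb R^{q-d}.$$
Both ranks equal $d$ at the random point, so $\partial_tg=0$ and $\partial_{t'}g'=0$ there. The column spaces are then the graphs of $\partial_yg$ and $\partial_yg'$.

Let $h(y,t,t')$ be a coordinate of $g-g'$. The set $\{h=0,\ \partial_yh\ne0\}$ is a $C^q$ manifold of dimension $2q-d-1$. Its projection to $y$ is critical wherever $\partial_th$ and $\partial_{t'}h$ vanish. Since $2(q-d)\le q$, (R1) shows that the critical values are null. Thus $\partial_yh=0$ almost surely. ∎

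Now take two members of $\mathcal M$ with the same observed law.

**Step 1: cross relations.** By stationarity, $\phi_j=g\,\mathcal F\nu_j=g'\,\mathcal F\nu_j'$, where the error characteristic functions $g,g'$ do not depend on $j$. They are nonzero near the origin, so $\mathcal F\nu_i\mathcal F\nu_j'=\mathcal F\nu_j\mathcal F\nu_i'$ there. These transforms are entire, which gives (3). Also, $\nu_j$ and $\nu_j'$ have the same mean. For the supports $\Gamma_j$ and $\Gamma_j'$ we obtain
$$\Gamma_i+\Gamma_j'=\Gamma_j+\Gamma_i'.\tag{4}$$

**Step 2: localization.** On a compact set, $\theta^\top x$ has a unique maximizer for almost every $\theta$, because the support function is differentiable almost everywhere. Fix such a $\theta$ for all six supports. Maximizers add under set addition. So by (4), the maximizers on $\Gamma_j'$ and $\Gamma_j$ differ by a vector $c$ that does not depend on $j$.

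Translate each of the six measures so that its maximizer is $0$. This preserves (3) and the embedding properties. It suffices to prove $\nu_j'=\nu_j$ after translation, since equality of the original means then forces $c=0$.

Now $\theta^\top x\le0$ on every support, with equality only at $0$. By compactness,
$$x\in\Gamma_i,\quad y\in\Gamma_j',\quad x+y\to0\quad\Longrightarrow\quad x\to0,\ y\to0.\tag{5}$$

**Step 3: tangent spaces.** For $x=A_j(u)\in\Gamma_j$, let $V_j(x)$ be the column space of $JA_j(u)$. By Assumption 3.1 it is continuous in $x$, and $V_1(x_1),V_2(x_2),V_3(x_3)$ are linearly independent subspaces. Define $V_j'$ likewise.

Fix $i\ne j$. By (3), we can couple two draws from $\rho\otimes\rho'$ so that their images $x_i+y_j$ and $x_j+y_i$ are equal, where $x_l\in\Gamma_l$ and $y_l\in\Gamma_l'$. Apply Lemma C.1 with $q=k+k'<L$. Both ranks are at least $\max(k,k')$, so almost surely
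$$V_i(x_i)+V_j'(y_j)=V_j(x_j)+V_i'(y_i).$$
This space has dimension at most $k+k'$, and it contains subspaces of dimensions $2k$ and $2k'$. Hence $k=k'$, and the space equals $V_i(x_i)+V_j(x_j)$.

The common sum falls in every neighborhood of $0$ with positive probability. By (5) and continuity, $V_j'(0)\subset V_i(0)+V_j(0)$. Intersecting over the two choices of $i$ gives $V_j'(0)=V_j(0)$.

**Step 4: agreement near the origin.** Let $y\in\Gamma_2'$ tend to $0$. Since $0\in\Gamma_1\cap\Gamma_3$, (4) gives
$$y=x+y_1=\tilde x+y_3,\qquad x,\tilde x\in\Gamma_2,\ y_1\in\Gamma_1',\ y_3\in\Gamma_3'.$$
All four points tend to $0$ by (5). The chords $y_1$, $x-\tilde x$ and $-y_3$ sum to zero. By Step 3, their distances from $V_1(0)$, $V_2(0)$ and $V_3(0)$, respectively, are of smaller order than their lengths. These subspaces are independent, so all three chords vanish when $y$ is small. Thus $y\in\Gamma_2$. In the same way, $\Gamma_j'\subset\Gamma_j$ near $0$ for every $j$.

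Let $E_i\subset\Gamma_i$ and $E_j\subset\Gamma_j$ be compact subsets of a small ball around $0$. Addition is one-to-one on $\Gamma_i\times\Gamma_j$. Evaluating (3) on $E_i+E_j$, and using (5) and the inclusion just proved, gives
$$\nu_i(E_i)\nu_j'(E_j)=\nu_i'(E_i)\nu_j(E_j).$$
So there is a single $\kappa>0$ such that $\nu_j'=\kappa\nu_j$ on an open ball around $0$, for all $j$.

**Step 5: agreement everywhere.** The signed measures $\sigma_j=\nu_j'-\kappa\nu_j$ satisfy $\nu_i*\sigma_j=\nu_j*\sigma_i$. Suppose one is nonzero. By (R2), all three are.

Choose a direction near $\theta$ with unique maximizers $x_j$ on $\Gamma_j$ and $z_j$ on $\operatorname{supp}\sigma_j$. If it is close enough to $\theta$, each $x_j$ lies in the ball from Step 4. Then $x_j\in\Gamma_j\cap\Gamma_j'$ and $z_j\ne x_j$. By (R2),
$$x_i+z_j=z_i+x_j.$$
Each $z_j$ lies in $\Gamma_j$ or in $\Gamma_j'$, and two of the three lie on the same side. For that pair, the display contradicts injectivity of addition on $\Gamma_i\times\Gamma_j$ or on $\Gamma_i'\times\Gamma_j'$. Therefore $\sigma_j=0$, $\kappa=1$ and $\nu_j'=\nu_j$.

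Under $\nu_j$, the whole window is a function of the shared block. The three window laws therefore determine the law of $\delta(U)$. This proves (i).

**Step 6: the trial.** By (i), positivity and injectivity of $\delta$, the competing RCT law of the latent trajectory is the law of $\delta$ under $\tilde r\rho$, for some bounded $\tilde r$. Apply Step 1 to the two RCT windows. It shows that $G$ has the same law under $r\rho\otimes\tilde r\rho$ as under $\tilde r\rho\otimes r\rho$. Since $G$ is one-to-one, $r\rho=\tilde r\rho$. Summing mean increments as in (2) proves (ii). ∎

## Appendix D. Proof of Theorem 3.5

### D.1 Too Few Visits

Normalize $r$ and put $\rho_1=r\rho$. Take a smooth nonzero $\varphi\ge0$ with compact support in $O$. For small $\epsilon>0$,
$$\rho_1'=\rho_1+\epsilon\,\partial_1\partial_k\varphi(u)\,du$$
is a probability with bounded density relative to $\rho$. It has the same mean as $\rho_1$, and the same marginals for $(u_1,\dots,u_{k-1})$ and for $(u_2,\dots,u_k)$. However,
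$$\int m\,d(\rho_1'-\rho_1)=\epsilon\int\varphi\,\partial_1\partial_km\,du\ne0.$$

Let $R$ cyclically shift the coordinates of $\mathbb R^k$. Draw $X,X_1,\dots,X_{k-1}$ from $\rho_1$ and $X'$ from $\rho_1'$, all independently. Put $\xi=\sum_{i=1}^{k-1}R^iX_i-c$, where $c$ makes $\mathbb E(X+\xi)=0$.

The law of $X+\xi$ is invariant under $R$, so its first and last $k-1$ coordinates have the same law. The vector $X'+\xi$ has the same mean and the same two marginals. Each vector therefore extends to a centered stationary sequence, namely a Markov chain of order $k-1$ (i.i.d. if $k=1$).

Pair the latent law $\rho_1$ with the errors extending $X'+\xi$. Pair $\rho_1'$ with the errors extending $X+\xi$. Keep the EC fixed and take $Y_1=0$ in the RCT. In both structures, $(D_1,\dots,D_k)$ is distributed as $X+X'+\xi$. The observed laws agree, while the values of $\tau$ differ.

### D.2 Enough Visits

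Use only the first $k+2$ visits. The two windows are $u$ and $B(u)=(u_2,\dots,u_k,\delta_{k+1}(u))$. Fix $u_0\in O$. The hypotheses give $JB(u_0)\ne\pm I$. So there is a countable dense set of $\theta$ with $JB(u_0)^\top\theta\ne\pm\theta$. For each such $\theta$, put $a=\theta^\top u$ and $b=\theta^\top B(u)$, and define
$$M_a(z)=\int e^{za}r\,d\rho,\qquad M_b(z)=\int e^{zb}r\,d\rho.$$

**Generic absence of common zeros.** Fix a nonreal $z$. We claim that the real-linear map $r\mapsto(M_a(z),M_b(z))\in\mathbb R^4$ has rank at least three on $C(\mathcal U)$.

The real and imaginary parts of $e^{za}$ are linearly independent on $O$. A smaller rank would therefore give $e^{zb}=c_1e^{za}+c_2e^{\bar za}$ on $O$. Restrict to a line $u_0+tv$ with $\theta^\top v=1$. The right side solves $\ddot y-(z+\bar z)\dot y+z\bar zy=0$, so
$$\ddot b+z\dot b^2-(z+\bar z)\dot b+\bar z=0.$$
The imaginary part gives $\dot b^2=1$. As this holds for all such $v$, we get $\nabla b(u_0)=\pm\theta$, contrary to the choice of $\theta$. This proves the claim.

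Hence each nonreal point has a surrounding closed disc $K$ and functions $f_1,f_2,f_3\in C(\mathcal U)$ with the following property. For $r+\sum_ic_if_i$, three of the four real equations $M_a(z)=M_b(z)=0$ determine $c\in\mathbb R^3$ as a smooth function of $z\in K$. The image of $K$ is null in $\mathbb R^3$. So the functions $r$ with no common zero in $K$ are dense in $\mathcal R$, and they also form an open set.

Countably many discs cover the nonreal points, and there are no real zeros. By Baire's theorem, a dense $G_\delta$ set of $r$ has no common zero for any of the chosen $\theta$.

**Identification.** Fix and normalize such an $r$. Let $\tilde r$ come from a competitor, as in Step 6 of Appendix C. Then $\tilde r\le Cr$ for some $C\ge1$. Define $N_a,N_b$ like $M_a,M_b$, with $\tilde r$ in place of $r$.

The cross relation gives $N_aM_b=N_bM_a$, so $h=N_a/M_a$ is entire. It is bounded by $C$ on the real line. Since $|N_a(z)|\le CM_a(\operatorname{Re}z)$ and $|M_a(z)|\le M_a(\operatorname{Re}z)$,
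$$\log^+|h(z)|\le\log C+\log M_a(\operatorname{Re}z)-\log|M_a(z)|.$$

Let $w=\max_{\mathcal U}a-\min_{\mathcal U}a$. Because $\log M_a(x)\le\max_{\mathcal U}(xa)$, the mean of $\log M_a(\operatorname{Re}z)$ over $|z|=R$ is at most $wR/\pi$. The variable $a(U)$ has a density. So by (R3) and Jensen's formula, the mean of $\log|M_a(z)|$ is $wR/\pi+o(R)$.

The mean of $\log^+|h|$ is thus $o(R)$, and subharmonicity shows that $h$ has exponential type zero. By (R4), $h\equiv h(0)=1$. The characteristic functions of $r\rho$ and $\tilde r\rho$ now agree on a dense set, so the laws agree. Equation (2) completes the proof. ∎

## Appendix E. Proof of Theorem 4.2

### E.1 Coverage and Consistency

Give $\delta$ and $r$ the $C^s$ topology, and give $\rho$ the weak topology. The lower bound in (c) makes weak convergence imply Hausdorff convergence of supports. Conditions (a)–(d) pass to limits, so $\Theta$ is compact by the Arzelà–Ascoli theorem. The functions $Q$, $Q_n$ and $\Delta$ are continuous.

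The upper bound in (c) gives $\rho$ a density. Condition (d) gives $|JF\,\xi|\ge|\xi|/M$ at the Lebesgue density points of $(\operatorname{supp}\rho)^3$, and then on all of it by continuity. So every member of $\Theta$ satisfies Assumptions 2.2 and 3.1.

Let $\vartheta$ be the truth, so that $Q(\vartheta)=0$. Put
$$R_n=|\bar Y_1-\mathbb E[Y_1\mid S=1]|+\sup_\Theta|Q_n-Q|.$$
Each empirical characteristic function has expected error at most $n^{-1/2}$ in $\|\cdot\|$. Eight such errors occur, each multiplied by a function of modulus at most one. Thus $\mathbb ER_n\le(8+2\sigma)n^{-1/2}$, and Markov's inequality gives (i).

Let $c_n=(8+2\sigma)/(\alpha\sqrt n)$. We have $Q(\hat\vartheta)\le2R_n$, and $Q(\vartheta')\le c_n+R_n$ for every $\vartheta'$ contributing to $\mathcal C_n$.

If $Q(\vartheta')=0$, then the cross relations and the equality of EC means hold. These are the only consequences of the observed law used in Appendix C. Together with (b), that proof gives $\rho'=\rho$, $\delta'=\delta$ on $\mathcal U$, and $r'\rho=r\rho$. So $\Delta(\vartheta')=\Delta(\vartheta)$, and compactness gives (ii).

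For (iii), it now suffices to prove
$$|\Delta(\vartheta')-\Delta(\vartheta)|\le C\,Q(\vartheta')\qquad\text{for all }\vartheta'\in\Theta.\tag{6}$$
Since $\Delta$ is bounded, we may assume that $Q=Q(\vartheta')$ is small. Constants below do not depend on $\vartheta'$.

### E.2 Test Functions

Let $a=\lceil\beta+L/2\rceil$. Since $L\ge6$, we have $3\le a\le s-2$. Let $\Psi\in C^a$ be supported in a fixed compact set. Fourier inversion, the Cauchy–Schwarz inequality and the lower bound on the error transform give
$$\Big|\int\Psi\,d(\nu_i'*\nu_j-\nu_i*\nu_j')\Big|\le C\|\Psi\|_{H^{\beta+(p+1)/2}}\,Q\le C\|\Psi\|_aQ.\tag{7}$$
The same bound holds for the two RCT windows.

Choose a small open neighborhood $N$ of $\mathcal U$ such that $F$ and $G$ remain embeddings on neighborhoods of $\bar N^3$ and $\bar N^2$. By compactness, $\operatorname{supp}\rho'\subset N$ when $Q$ is small. Write
$$e=\delta'-\delta,\qquad e_{(j)}=A_j'-A_j,\qquad\mathcal E=\int|e|^2d\rho'.$$

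Let $\Phi(u_i,u_j)=A_i(u_i)+A_j(u_j)$. Suppose that a scalar function $v$ and a vector function $\gamma$ satisfy $\nabla v=J\Phi^\top\gamma$ near $\bar N^2$. Take a $C^s$ left inverse $\zeta$ of $\Phi$, defined near $\Phi(\bar N^2)$, and a fixed cutoff $\chi_0$ equal to one near that set. Define
$$\Psi(x)=\chi_0(x)\big\{v(\zeta(x))+\gamma(\zeta(x))^\top\big(x-\Phi(\zeta(x))\big)\big\}.$$
Then $\Psi\circ\Phi=v$ and $\nabla\Psi\circ\Phi=\gamma$ on $N^2$. A first-order Taylor expansion in (7) yields
$$\begin{aligned}&\Big|\iint\{v+\gamma^\top e_{(i)}(u_i)\}\,\rho'(du_i)\rho(du_j)-\iint\{v+\gamma^\top e_{(j)}(u_j)\}\,\rho(du_i)\rho'(du_j)\Big|\\&\qquad\le C\|(v,\gamma)\|_aQ+C\|(v,\gamma)\|_2\,\mathcal E.\end{aligned}\tag{8}$$

The next lemma combines three such inequalities to isolate one window.

**Lemma E.1.** For $f\in C^{a+1}([-M,M]^p)$ and each $j$,
$$\Big|\int f\,d(\nu_j'-\nu_j)\Big|\le C\|f\|_{a+1}Q+C\|f\|_3\,\mathcal E.$$

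*Proof.* By symmetry take $j=1$, and put $g(u_1)=\nabla f(A_1(u_1))$. The mean term of $Q$ controls linear functions. After subtracting one from $f$, we may assume $\int g\,d\rho=0$.

Let $V_l$ be the column space of $JA_l(u_l)$. Define two projections.

- $P(u_1,u_2,u_3)$ is the identity on $V_1$ and vanishes on $V_2$, $V_3$ and $(V_1+V_2+V_3)^\perp$.
- $\Pi(u_2,u_3)$ is the identity on $V_2$ and vanishes on $V_3$ and $(V_2+V_3)^\perp$.

Both are $C^{s-1}$. Set
$$h=\Pi^\top g,\qquad\gamma_{23}=P^\top h,\qquad\gamma_{13}=h-P^\top h,\qquad\gamma_{12}=g-\gamma_{13}.$$
Viewed as linear forms, $\gamma_{23}$ vanishes on $V_2+V_3$ and $\gamma_{13}$ vanishes on $V_1+V_3$. The form $\gamma_{12}$ equals $g$ on $V_1$ and vanishes on $V_2$.

Average each $\gamma_{ij}$ over its third variable with respect to $\rho$, which preserves these properties. Then (8) applies with $v_{12}=f(A_1(u_1))$ and $v_{13}=v_{23}=0$.

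Add the three expressions inside the absolute values. The coefficients of $e_{(1)},e_{(2)},e_{(3)}$ are, respectively,
$$\gamma_{12}+\gamma_{13}=g,\qquad\gamma_{23}-\gamma_{12}=h-g,\qquad-\gamma_{13}-\gamma_{23}=-h.$$
In the term containing $e_{(l)}$, the variable $u_l$ has law $\rho'$ and the other two have law $\rho$. Since $\Pi$ does not depend on $u_1$, integration over $u_1$ removes the second and third terms. What remains is
$$\int f\circ A_1\,d(\rho'-\rho)+\int g^\top e_{(1)}\,d\rho'=\int f\,d(\nu_1'-\nu_1)+O(\|f\|_2\mathcal E).\qquad∎$$

### E.3 Proof of (6)

Fix a coordinate $t$ and a window containing it. For a point $x$ of that window, let $x_t$ be this coordinate and let $z$ be the $k$ coordinates specified in (b). For $\varphi\in C^{a+1}$ with compact support in $N$, apply Lemma E.1 to $f(x)=\varphi(z)\{x_t-\delta_t(z)\}$. This gives
$$\Big|\int\varphi\,e_t\,d\rho'\Big|\le C\|\varphi\|_{a+1}Q+C\|\varphi\|_3\,\mathcal E.\tag{9}$$

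We first show that $\mathcal E\le CQ$. For small $\epsilon$, let $\chi$ be a smooth cutoff equal to one within distance $\epsilon$ of $\mathcal U$ and zero beyond distance $3\epsilon$, with $l$th derivatives $O(\epsilon^{-l})$.

At any zero of $Q$, the function $e$ vanishes on $\mathcal U$. A $C^1$ function that vanishes on $\mathcal U$ has zero gradient at the density points of $\mathcal U$, and these are dense in $\mathcal U$. By induction, all derivatives of $e$ up to order three vanish on $\mathcal U$. Taylor's theorem then gives $\|\chi e\|_3\le C\epsilon$, with $C$ independent of $\epsilon$.

By compactness, whenever $Q$ is below a threshold depending on $\epsilon$, we have $\|\chi e\|_3\le2C\epsilon$ and $\chi=1$ on $\operatorname{supp}\rho'$. Take $\varphi=\chi e_t$ in (9) and sum over $t$:
$$\mathcal E\le C_\epsilon Q+C'\epsilon\,\mathcal E.$$
Fixing $\epsilon<1/(2C')$ gives $\mathcal E\le CQ$.

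Finally, use the RCT version of (8), with $\Phi=G$ and the laws $r\rho$ and $r'\rho'$. Take $v=m(u_1)$ and $\gamma=JG(JG^\top JG)^{-1}\nabla v$. Since $r'$ is bounded, this gives fixed $C^{s-1}$ functions $c_t$ such that
$$\int m\,d(r'\rho'-r\rho)+\sum_t\int c_te_tr'\,d\rho'=O(Q).$$
Because $m'=m+\sum_te_t$, it follows that
$$\Delta(\vartheta')-\Delta(\vartheta)=\sum_t\int(1-c_t)\,r'e_t\,d\rho'+O(Q).$$
Apply (9) with $\varphi=\chi(1-c_t)r'$. Its $C^{a+1}$ norm is uniformly bounded because $a+1\le s-1$. Each integral is therefore $O(Q)$, which proves (6) and the theorem. ∎
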